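\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\vec 1}

\title{Prediction with Expert Advice:\\ Regret to the Median Expert and Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
How much regret is unavoidable in online prediction when the benchmark is the median expert, or more generally the $k$th best of $n$ experts? We answer this for every $n$ and every $k\ge n/2$. Over $T$ rounds the minimax regret is $(1-k/n)(\sqrt{2T/\pi}+O(1))$, with an absolute constant in the error term, and a parallel formula holds for geometric stopping. The formula fails whenever $k\le n/2-1$. For $n/2+1\le k<n$ it is out of reach of any predictor that always trusts better experts at least as much as worse ones; such predictors lose an unbounded factor as $k/n\to1$. For the second-worst expert we solve the partial differential equations of Drenska and Kohn (J Nonlinear Sci 2020) in closed form, in every dimension.

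\section{Introduction}

In prediction with expert advice, a player repeatedly picks one of $n$ experts to follow, while an adversarial market decides which experts gain a unit. The player is usually judged against the expert who finishes first. Drenska and Kohn \cite{DK} showed that long games of this kind are governed by a nonlinear PDE. Their theorem allows any final payoff that is symmetric, monotone and equivariant under translations, and it does not ask for convexity. It therefore covers the regret to the expert who finishes $k$th, which is neither convex nor concave when $1<k<n$.

Our question comes from the last section of \cite{DK}. There the market tosses a fair coin to advance either the leader or everybody else. This strategy is optimal for three experts and not for four. Its analogue for the $k$th best expert is to advance either the $k$ leaders or everybody else; we call this the \emph{block strategy}. For which $n$ and $k$ is it optimal?

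It turns out that the number of experts is not the obstruction. Starting from a tie, the block strategy is optimal up to a bounded error whenever $n\le 2k$, and it is suboptimal at leading order whenever $n\ge 2k+2$. For example, the minimax regret to the median of $n$ experts is
\[
\frac{\lfloor (n-1)/2\rfloor}{n}\sqrt{\frac{2T}{\pi}}+O(1),
\]
uniformly in $n$. One borderline family remains, namely $n=2k+1$. The three-expert problem is its first member. We settle the second member for geometric stopping and leave the other cases open.

The main task is to find the player's strategy. Ours treats the best $2k-n$ experts passively, giving each the weight $1/n$, and moves weight only among the others. It can thus favor an expert of middle rank over the leader. Some such inversion is necessary: we prove that a player who respects the ranking does no better, at leading order, against the $k$th best expert than against the average of the best $k$.

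We recall what is known. For the best expert, Cover \cite{Cover} solved the case $n=2$. The leading constant is known for $n=3$ \cite{GPS,ABG}, for $n=4$ \cite{BEZ1,BEZ2}, and for $n=5$ \cite{BEK,CD1,CD2}. For $n\ge6$, Calder and Drenska \cite{CD3} proved that no fixed splitting of the ranks is optimal in all states. Regret to the $k$th best expert is called $q$-quantile regret, where $q=k/n$. It was introduced by Chaudhuri, Freund and Hsu \cite{CFH}. Upper bounds of order $\sqrt{T(1+\log(1/q))}$ appear in \cite{CV,OP,Negrea,HLP}. Negrea et al.\ \cite{Negrea} proved a lower bound of the same order for small $q$, but it gives no information once $q\ge0.35$. We know of no earlier determination of the leading constant for any pair with $n/2<k<n$, nor of an explicit solution of the PDEs of \cite{DK} for an intermediate order statistic.

Section \ref{NF} sets up the games and Section \ref{H} motivates the two strategies. Section \ref{D} proves the main result, working directly with the discrete game. Section \ref{V} collects the facts about viscosity solutions needed afterwards. Section \ref{S} treats the range $n\ge2k+2$ and players who respect the ranking. Section \ref{ES} gives the explicit solutions for $k=n-1$ and discusses the borderline case.

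\section{Notation and Formulation}\label{NF}

This section recalls the framework of \cite{DK}. Unlike that paper, we measure time by the number of rounds remaining.

\subsection{Notation}

Throughout, $1\le k<n$ and
\[
j=n-k.
\]
The state is the vector $x\in\RR^n$ of regrets: $x_i$ is the total gain of expert $i$ minus that of the player. Its mean is $\bar x$, and its ordered entries are $x_{(1)}\ge\dots\ge x_{(n)}$. We put $\one=(1,\dots,1)$, $z^+=\max\{z,0\}$ and $D_v^2f=\langle D^2f\,v,v\rangle$. We write $S_t$ for simple random walk and $B_\tau$ for standard Brownian motion, both started at $0$, and we set
\[
G(s,z)=\E|z+B_s|.
\]
A payoff $\varphi$ is \emph{admissible} if it is symmetric, nondecreasing in each variable, and satisfies $\varphi(x+c\one)=\varphi(x)+c$. Such a function is $1$-Lipschitz in the maximum norm. Our main examples are
\[
\varphi_k(x)=x_{(k)},\qquad \bar\varphi_k(x)=\frac1k\sum_{i\le k}x_{(i)}.
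\]
Unless we say otherwise, the payoff is $\varphi_k$.

\subsection{The Finite Horizon and Geometric Stopping Problems}

In each round the player chooses a probability vector $\alpha$ on the experts, and the market simultaneously chooses a distribution of gain vectors $v\in\{0,1\}^n$. If the player draws expert $l$, the state becomes $x+v-v_l\one$. The value $W_t$ with $t$ rounds to go is admissible and satisfies
\begin{equation}\label{dpp}
W_0=\varphi,\qquad W_{t+1}(x)=\min_\alpha\max_{v}\,[W_t(x+v)-\alpha\cdot v].
\end{equation}
For $\varphi=\varphi_k$ we write $R_T(n,k)=W_T(0)$.

In the geometric stopping problem the number $N$ of rounds is random and hidden from both sides, with $\mathbf P(N=t)=\delta(1-\delta)^t$ for $t\ge0$. We denote its value by $U^\delta(x)$.

\subsection{Balanced Strategies}

A market strategy is \emph{balanced} if it depends only on past gains and, in each round, gives all experts the same conditional expected gain. Let $Y_t$ be the sum of the first $t$ gain vectors, each centered at its conditional mean. Against a balanced market the state is $x+Y_t$ plus a mean-zero multiple of $\one$, so every player has the same expected payoff. By the minimax theorem and \cite[Lemma 1]{DK}, which extends an argument of \cite{GPS}, the market loses nothing by being balanced. Hence
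\begin{equation}\label{bal}
W_T(x)=\sup_{\rm balanced}\E\varphi(x+Y_T),\qquad
U^\delta(x)=\sup_{\rm balanced}\E\varphi(x+Y_N).
\end{equation}

\subsection{The Scaled Games}

Let $\varphi$ be admissible and positively homogeneous. By \cite[Section 6]{DK}, the functions $\varepsilon W_{\lfloor\tau/\varepsilon^2\rfloor}(x/\varepsilon)$ and $\varepsilon U^{\varepsilon^2}(x/\varepsilon)$ converge locally uniformly as $\varepsilon\to0$. Their limits are the unique viscosity solutions, of at most linear growth, of
\begin{align}
w_\tau-\tfrac12\max_{v\in\{0,1\}^n}D_v^2w&=0,\qquad w(0,\cdot)=\varphi,\label{par}\\
u-\tfrac12\max_{v\in\{0,1\}^n}D_v^2u&=\varphi.\label{ell}
\end{align}
In particular $w(\tau,0)=\sqrt\tau\,w(1,0)$ and $W_T(0)/\sqrt T\to w(1,0)$. We call this constant $c(n,k)$ for the payoff $\varphi_k$, and $\bar c(n,k)$ for $\bar\varphi_k$.

\section{Heuristic Derivation of the Strategies}\label{H}

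This section is motivation; the proofs do not depend on it.

\subsection{The Market}

Under the block strategy, $k$ tied experts lead $j$ tied experts by a gap $b$ that performs a reflected random walk. In such a state $x_{(k)}=\bar x+(j/n)b$. Since $\bar x$ has mean zero, the market collects about $(j/n)\sqrt{2T/\pi}$.

\subsection{The Player}

When $k=j$ we have $x_{(k)}\le\bar\varphi_k(x)=\bar x+\frac1n\min_a\sum_i|x_i-a|$, and one can smooth each absolute value by the heat flow. When $k>j$ this convex relaxation is too expensive, so we apply the same construction to the lowest $2j$ experts only:
\begin{equation}\label{heur}
\Phi(\tau,x)=\bar x+\frac1n\min_a\sum_{i>k-j}G(\tau/4,\,x_{(i)}-a).
\end{equation}
This has the desired value $\Phi(T,0)=(j/n)\sqrt{2T/\pi}$. If $x$ moves with velocity $v$ and $a$ with velocity $\frac12$, each argument $x_{(i)}-a$ moves with speed $\frac12$. So $\frac12D_v^2\Phi\le\Phi_\tau$ as long as the lowest $2j$ experts stay the same.

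They change across the wall $x_{(k-j)}=x_{(k-j+1)}$, where $\Phi$ has a kink. The derivative of $\Phi$ in the higher of these two variables is $1/n$. In the lower one it is at least $1/n$, because that variable lies above the minimizing $a$. The kink is therefore concave, which is harmless for a supersolution. It is precisely the inverted order of the weights that makes the construction work.

\subsection{Comparison with Earlier Work}

Minimizing over a threshold $a$ is a classical way to bound order statistics of dependent variables \cite{LR,GC}, and it underlies the variational formula for conditional value at risk \cite{RU}. Supersolutions were used as potentials for the player by Rokhlin \cite{Rok} and by Kobzar, Kohn and Wang \cite{KKW}. Taking difference quotients of a potential as weights is familiar from the two-expert problem \cite{Cover,GHP}. For $k=1$ the block strategy is the ``max adversary'' of \cite{KKW}, and our subsolution in Subsection \ref{sub} reduces to their max potential and to the three- and four-expert formulas of \cite[Section 7]{DK}. The new ingredient in \eqref{heur} is the restriction to the lowest $2j$ experts, which gives up convexity.

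\section{The Discrete Game for $k\ge n/2$}\label{D}

We now turn \eqref{heur} into a potential that satisfies the dynamic programming inequality exactly.

\subsection{A One-Dimensional Potential}

For $p\in[0,1]$, let $\xi_p$ equal $1-p$ with probability $p$, and $-p$ otherwise. For integers $t\ge0$ define
\[
g_t(z)=G\Big(\frac{t+1}4,z\Big)+\frac2{25}\sum_{r=1}^t r^{-3/2}.
\]
Each $g_t$ is even, convex and $1$-Lipschitz, and $g_0(z)\ge|z|$.

\begin{lemma}\label{oned}
For all $t,z,p$ we have $\E g_t(z+\xi_p)\le g_{t+1}(z)$. Moreover $2g_T(0)\le\E|S_T|+1$ for $T\ge1$.
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density and $y=z/\sqrt s$. Then
\[
G_s=\tfrac12G_{zz},\quad G_{zz}=2s^{-1/2}\phi(y),\quad G_{zzz}=-\frac zsG_{zz},\quad G_{zzzz}=2s^{-3/2}(y^2-1)\phi(y).
\]
The function $(y^2-1)\phi(y)$ has its extrema at $y^2=0,3$, and $y^2\phi(y)$ is largest at $y^2=2$. Hence
\[
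-0.8\,s^{-3/2}\le G_{zzzz}\le0.4\,s^{-3/2},\qquad (z/s)^2G_{zz}\le0.6\,s^{-3/2}.
\]
With $\theta=|1-2p|$ we have $\E\xi_p=0$, $\E\xi_p^2=(1-\theta^2)/4$, $|\E\xi_p^3|\le\theta/4$ and $\E\xi_p^4\le1/12$. Taylor's theorem gives
\[
\E G(s,z+\xi_p)\le G+\frac18G_{zz}+\Big(\frac{\theta|z|}{24s}-\frac{\theta^2}8\Big)G_{zz}+\frac{0.4}{288}s^{-3/2}
\le G+\frac18G_{zz}+\frac{s^{-3/2}}{288},
\]
because the bracket is at most $(z/s)^2/288$. On the other hand $G_{ss}=\frac14G_{zzzz}\ge-0.2\,s^{-3/2}$, so
\[
G(s+\tfrac14,z)\ge G+\frac18G_{zz}-\frac{s^{-3/2}}{160}.
\]
Since $\frac1{288}+\frac1{160}<\frac1{100}$, the choice $s=(t+1)/4$ proves the first claim.

Next, $\E|S_{2m-1}|=\E|S_{2m}|=2m\binom{2m}m4^{-m}$. Wallis' inequality $\binom{2m}m4^{-m}\ge(\pi(m+\frac12))^{-1/2}$ thus yields $\E|S_T|\ge\sqrt{2/\pi}\;T/\sqrt{T+1}$. For $T\ge1$ it follows that
\[
2g_T(0)-\E|S_T|\le\sqrt{\frac2{\pi(T+1)}}+\frac4{25}\zeta(3/2)<0.57+0.42<1.\qedhere
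\]
\end{proof}

To cope with changes of rank during a round, we insert a flat piece of length one:
\[
f_t(z)=\min_{0\le\theta\le1}g_t(z+\theta).
\]
Thus $f_t(z)$ equals $g_t(z+1)$ for $z\le-1$, equals $g_t(0)$ on $[-1,0]$, and equals $g_t(z)$ for $z\ge0$. It is convex and $1$-Lipschitz, nonincreasing on $(-\infty,0]$, and nondecreasing on $[-1,\infty)$. Furthermore
\begin{equation}\label{f}
\E f_t(z+\xi_p)\le f_{t+1}(z),\qquad f_0(z)\ge\max\{z,-z-1\}.
\end{equation}
For the first inequality, apply Lemma \ref{oned} at $z+\theta$, with $\theta$ optimal for $f_{t+1}(z)$.

\subsection{The Player's Strategy}\label{player}

Assume $k\ge j$, so that the ranks $i>k-j$ are the lowest $2j$ ranks. Define
\[
\Phi_t(x)=\bar x+\frac jn+\frac1n\min_{b\in\RR}\sum_{i>k-j}f_t(x_{(i)}-b).
\]
Suppose the state is $x$ and $t+1$ rounds remain. Let $I$ be the indices of $2j$ lowest entries of $x$, with ties broken arbitrarily, and let $h(a)=\sum_{i\in I}f_t(x_i-a)$. The monotonicity properties of $f_t$ show that $h(a-1)-h(a)$ is nonnegative at $a=1+\min_Ix_i$ and nonpositive at $a=1+\max_Ix_i$. So we can choose $a$ with
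\begin{equation}\label{a}
h(a-1)=h(a),\qquad a\le1+\max_{i\in I}x_i.
\end{equation}
The player uses the weights
\[
\alpha_i=\frac{1+d_i}n,\qquad
d_i=\begin{cases}f_t(x_i-a+1)-f_t(x_i-a),&i\in I,\\0,&i\notin I.\end{cases}
\]
They form a probability vector, since $|d_i|\le1$ and $\sum_id_i=0$.

\begin{lemma}\label{step}
For every $v\in[0,1]^n$ we have $\Phi_t(x+v)-\alpha\cdot v\le\Phi_{t+1}(x)$.
\end{lemma}

\begin{proof}
Let $x'=x+v$, and let $I'$ index $2j$ lowest entries of $x'$. Match $I'\setminus I$ with $I\setminus I'$ in any way. If $l\in I'\setminus I$ is matched with $i\in I\setminus I'$, then \eqref{a} gives $a-1\le x_l\le x'_l\le x'_i$. Therefore $f_t(x_l'-a)\le f_t(x_i'-a)$. Using this, and then convexity,
\[
\sum_{i\in I'}f_t(x_i'-a)\le\sum_{i\in I}f_t(x_i+v_i-a)\le h(a)+\sum_id_iv_i.
\]
Consequently $\Phi_t(x')-\alpha\cdot v\le\bar x+(j+h(a))/n$. It remains to show that
\[
h(a)\le\sum_{i\in I}f_{t+1}(x_i-b)\quad\text{for every }b.
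\]
If $a-1\le b\le a$, use \eqref{f} with $p=a-b$. The right side is then at least $p\,h(a-1)+(1-p)h(a)=h(a)$. For any other $b$, use \eqref{f} with $p=0$. The right side is then at least $h(b)$, and $h(b)\ge h(a)$ because $h$ is convex and $h(a-1)=h(a)$.
\end{proof}

\subsection{Main Result}

The potential controls a payoff larger than $\varphi_k$, namely
\[
\varphi_k^*(x)=\frac1n\sum_{i\le k-j}x_{(i)}+\frac2n\sum_{k-j<i\le k}x_{(i)}.
\]
This is a weighted average of the top $k$ entries, so $\varphi_k^*\ge\varphi_k$.

\begin{theorem}\label{main}
Let $n/2\le k<n$. For every $T\ge0$,
\begin{equation}\label{mainb}
\Big(1-\frac kn\Big)\E|S_T|\;\le\;R_T(n,k)\;\le\;\Big(1-\frac kn\Big)\big(\E|S_T|+2\big).
\end{equation}
The same bounds hold for $W_T(0)$ for every admissible payoff between $\varphi_k$ and $\varphi^*_k$. For the second-worst expert there is no error term: $R_T(n,n-1)=\E|S_T|/n$.
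\end{theorem}

\begin{proof}
For the lower bound, the market plays as follows. If all experts are tied, it advances a uniformly random set of $k$ of them. Otherwise it advances either the $k$ leaders or the other $j$ experts, each with probability $\frac12$. This strategy is balanced. At all times $k$ tied experts lead $j$ tied experts by an integer $b_t\ge0$, and $b_t$ has the law of $|S_t|$. Since $x_{(k)}=\bar x+(j/n)b_T$ and $\E\bar x=0$, the lower bound follows.

For the upper bound we may assume $T\ge1$. By \eqref{f}, for every $b$,
\[
\sum_{i>k-j}f_0(x_{(i)}-b)\ge\sum_{k-j<i\le k}(x_{(i)}-b)+\sum_{i>k}(b-x_{(i)}-1).
\]
Both sums on the right have $j$ terms, so $b$ cancels and we get $\Phi_0\ge\varphi_k^*$. Lemma \ref{step} and \eqref{dpp} give $W_t\le\Phi_t$ by induction. By Lemma \ref{oned},
\[
W_T(0)\le\Phi_T(0)=\frac jn\,(1+2g_T(0))\le\frac jn\,(\E|S_T|+2).
\]

Finally let $k=n-1$. Put $\Gamma_t(b)=\E|b+S_t|$, and on integer states use the potential
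\[
\Psi_t(x)=\bar x+\tfrac1n\Gamma_t(x_{(n-1)}-x_{(n)}).
\]
Then $\Psi_0=\varphi^*_{n-1}$. Suppose $x_1\ge\dots\ge x_n$, and set
\[
b=x_{n-1}-x_n,\qquad d=\tfrac12(\Gamma_t(b+1)-\Gamma_t(b-1)),\qquad \alpha=\tfrac1n(1,\dots,1,1+d,1-d).
\]
Let $b'$ be the gap between the two lowest entries of $x+v$. If $b\ge1$, expert $n$ is still last, so $0\le b'\le b+v_{n-1}-v_n$. As $\Gamma_t$ is even and convex, this gives
\[
\Gamma_t(b')\le\Gamma_{t+1}(b)+d\,(v_{n-1}-v_n).
\]
If $b=0$ the same inequality holds, since $d=0$, $b'\le1$ and $\Gamma_t(1)=\Gamma_{t+1}(0)$. Thus $\Psi_t(x+v)-\alpha\cdot v\le\Psi_{t+1}(x)$, and $R_T(n,n-1)\le\Psi_T(0)=\E|S_T|/n$.
\end{proof}

The last assertion extends Cover's formula from two experts to any number. Note also that Lemma \ref{step} allows gains in $[0,1]$, so \eqref{mainb} holds for that game as well.

\subsection{Consequences of the Main Result}

\begin{theorem}\label{geo}
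Let $n/2\le k<n$. Then
\[
0\le U^\delta(0)-\frac jn\,\frac{1-\delta}{\sqrt{\delta(2-\delta)}}\le\frac{2j}n,
\]
and the solutions of \eqref{par} and \eqref{ell} satisfy
\begin{equation}\label{const}
w(1,0)=\frac jn\sqrt{\frac2\pi},\qquad u(0)=\frac j{n\sqrt2}.
\end{equation}
\end{theorem}

\begin{proof}
The market strategy above does not use the horizon, so $U^\delta(0)\ge(j/n)\E|S_N|$. By \eqref{bal} and \eqref{mainb}, $U^\delta(0)\le\E R_N(n,k)\le(j/n)(\E|S_N|+2)$. Moreover
\[
\E|S_N|=\sum_{t\ge0}(1-\delta)^{t+1}\mathbf P(S_t=0)=\frac{1-\delta}{\sqrt{1-(1-\delta)^2}}.
\]
Passing to the scaling limits gives \eqref{const}.
\end{proof}

Theorem \ref{main} also covers the trimmed mean $\frac1{n-2j}\sum_{j<i\le k}x_{(i)}$ when $n/4\le j<n/2$. Indeed, on the last $r$ of the ranks $1,\dots,k$ it puts total weight $\min\{1,r/(n-2j)\}$, whereas $\varphi_k^*$ puts at most $\min\{1,2r/n\}$. So it lies between $\varphi_k$ and $\varphi_k^*$. For $n\ge3$, the choice $j=\lfloor(n-1)/2\rfloor$ gives the formula for the median stated in the introduction.

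\section{Review of Known Results about Viscosity Solutions}\label{V}

We use two standard facts. The first is comparison: a uniformly continuous subsolution of \eqref{par} or \eqref{ell} lies below every uniformly continuous supersolution. In the parabolic case this includes the corresponding inequalities at $\tau=0$. See \cite[Theorem 2.1]{GGIS} and the proof of \cite[Theorem 5.1]{CIL}, which are applied to these equations in \cite[Section 5]{DK}. The second fact is a criterion for supersolutions.

\begin{lemma}\label{dist}
Suppose $F$ is continuous and $F-\frac12D_v^2F\ge\varphi$ in the sense of distributions, for every $v\in\{0,1\}^n$. Then $F$ is a viscosity supersolution of \eqref{ell}. The analogous statement holds for \eqref{par} on $\{\tau>0\}$.
\end{lemma}

\begin{proof}
Mollification preserves each of these linear inequalities, with $\varphi$ also mollified. It therefore produces classical supersolutions. Viscosity supersolutions are stable under locally uniform limits \cite[Section 6]{CIL}.
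\end{proof}

\section{Sharpness of the Main Result}\label{S}

We first construct a subsolution modelled on the block strategy. We use it to show that \eqref{const} fails for $n\ge2k+2$. That failure will in turn show that the player must invert the ranking.

\subsection{A Subsolution}\label{sub}

Here $1\le k<n$ is arbitrary. For $x_1\ge\dots\ge x_n$ and $M\in\RR$, let $y(M,x)$ be the largest root $y$ of
\begin{equation}\label{water}
\sum_{i\le k}(y-x_i)^+-\sum_{i>k}(x_i+M-y)^+=0,
\end{equation}
and extend $y$ symmetrically in $x$. The left side is nondecreasing in $y$ and nonincreasing in $M$ and in each $x_i$. It follows that $y(M,\cdot)$ is admissible, and that $y$ is nondecreasing and $1$-Lipschitz in $M$. Let $b=x_k-x_{k+1}$. For $M\le b$ we have $y=x_k$. For $M>b$ the root is unique and piecewise linear in $M$. Hence
\begin{equation}\label{pl}
y(M,x)=x_k+\sum_lc_l(M-L_l)^+,\qquad L_l\ge b,
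\end{equation}
a finite sum whose coefficients depend on $x$. At the origin $y(M,0)=(j/n)M^+$.

Now take $M$ random. Define $\underline w(\tau,x)=\E y(M,x)$ with $M=|B_\tau|$, and $\underline u(x)=\E y(M,x)$ with $M$ exponential of mean $1/\sqrt2$. For $L\ge0$, the function $\gamma(L)=\E(M-L)^+$ is, in the two cases,
\begin{equation}\label{gamma}
\gamma(L)=G(\tau,L)-L\qquad\text{and}\qquad\gamma(L)=\tfrac1{\sqrt2}e^{-\sqrt2L}.
\end{equation}
It satisfies $\gamma_\tau=\frac12\gamma''$ in the first case and $\gamma=\frac12\gamma''$ in the second. In both cases (with $\tau>0$), $\gamma'(0)=-1$, $\gamma''$ is positive and decreasing, and $\gamma'''$ is bounded.

\begin{lemma}\label{subsol}
We have $w\ge\underline w$ and $u\ge\underline u$.
\end{lemma}

\begin{proof}
Both functions are uniformly continuous, and $\underline w(0,\cdot)=\varphi_k$. So it suffices to check the subsolution inequalities, and by symmetry we may do so at an ordered point $x$. Let $e$ be the indicator vector of $\{1,\dots,k\}$, and put $F(\beta)=\E y(M,x+\beta e)$. For $\beta\ge-b$ the vector $x+\beta e$ is ordered, and \eqref{water} gives
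\begin{equation}\label{shift}
y(M,x+\beta e)=\beta+y(M-\beta,x).
\end{equation}
For these $\beta$ we get $F(\beta)=x_k+\beta+\sum_lc_l\gamma(L_l+\beta)$. Thus $\frac12F''(0+)$ equals $\underline w_\tau(\tau,x)$ in the first case and $\underline u(x)-x_k$ in the second.

Suppose $F$ is differentiable at $0$. A smooth test function $\psi$ touching from above then satisfies $D_e\psi=F'(0)$, and hence $D_e^2\psi\ge F''(0+)$. In the parabolic case it also satisfies $\psi_\tau=\underline w_\tau$. This is the subsolution inequality. Differentiability is clear when $b>0$, so assume $b=0$.

For $M>0$, equation \eqref{water} gives $k(y-x_k)\ge x_k+M-y$ and $y-x_k\le j(x_k+M-y)$. Therefore
\begin{equation}\label{inside}
x_k+M/n\le y(M,x)\le x_k+M-M/n.
\end{equation}
Let $\eta>0$ be smaller than every nonzero gap between entries of $x$, and let $M\ge n\eta$. The number $y^*=y(M+\eta,x)-\eta$ solves \eqref{water} written for the unsorted vector $x-\eta e$. By \eqref{inside}, $x_k\le y^*\le x_k+M-\eta$. Sorting $x-\eta e$ only permutes entries $z\in\{x_k-\eta,x_k\}$. Such an entry contributes $y^*-z$ to \eqref{water} in one of the first $k$ positions, and $y^*-z-M$ in any other position. So sorting leaves the sum unchanged. The sorted vector has gap at most $\eta<M$, so its root is unique and equals $y^*$.

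Thus \eqref{shift} also holds for $\beta=-\eta$ when $M\ge n\eta$. The event $M<n\eta$ has probability $O(\eta)$, and on it the two sides of \eqref{shift} differ by $O(\eta)$. Hence $F(\beta)=\beta+\E y(M-\beta,x)+O(\beta^2)$ near $0$. The expectation is $C^1$ in $\beta$, by \eqref{pl} and because $M$ has a density.
\end{proof}

\subsection{The Case $n\ge2k+2$ is Different}

\begin{theorem}\label{sharp}
If $n\ge2k+2$, then $c(n,k)>\frac jn\sqrt{2/\pi}$ and $u(0)>\frac j{n\sqrt2}$.
\end{theorem}

\begin{proof}
The market can profit by opening with a more even split. Let $s=k+1$, and let $v$ be the indicator vector of $\{1,\dots,s\}$. Then $n-s>k$ and
\[
\kappa:=\frac{s(n-s)}{kj}>1.
\]
For $\beta,M\ge0$, solving \eqref{water} gives
\[
y(M,\beta v)=\beta+\frac{s-k}sM+\frac{k(n-s)}{ns}\Big(M-\frac{s\beta}k\Big)^+.
\]
Taking expectations and expanding $\gamma$ at $0$, we obtain
\begin{equation}\label{exp}
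\E y(M,\beta v)=\frac sn\beta+\frac jn\Big(\gamma(0)+\frac\kappa2\gamma''(0)\beta^2\Big)+O(|\beta|^3).
\end{equation}
For $\beta<0$, write $\beta v=\beta\one+|\beta|(\one-v)$ and repeat the calculation with $n-s$ in place of $s$. The result is again \eqref{exp}. The error bound holds on all of $\RR$, since $\gamma'''$ is bounded.

Let the market choose $v$ or $\one-v$ by a fair coin for the first $m$ rounds, and play optimally afterwards. Since $\varphi_k(\beta v)=\beta^+\ge0$, this shows that
\[
W_{T+m}(0)\ge\E W_T(S_mv),\qquad U^\delta(0)\ge(1-\delta)^m\,\E U^\delta(S_mv).
\]
Take $m=\lfloor h/\varepsilon^2\rfloor$ and pass to the scaling limit, using the central limit theorem and the uniform Lipschitz bound. We get $w(1+h,0)\ge\E w(1,B_hv)$ and $e^hu(0)\ge\E u(B_hv)$. Lemma \ref{subsol} and \eqref{exp} now yield
\begin{align*}
\sqrt{1+h}\;c(n,k)&\ge\frac jn\sqrt{\frac2\pi}\Big(1+\frac{\kappa h}2\Big)+O(h^{3/2}),\\
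e^hu(0)&\ge\frac j{n\sqrt2}(1+\kappa h)+O(h^{3/2}).
\end{align*}
As $\kappa>1$, a small $h>0$ gives both claims.
\end{proof}

\subsection{Players Who Respect the Ranking}

Call a player \emph{order-preserving} if, in every round, $x_i>x_l$ implies $\alpha_i\ge\alpha_l$. Her weights may otherwise depend on the whole history and on the horizon. Exponential weights, NormalHedge \cite{CFH}, and the regularized algorithms of \cite{Negrea} are all order-preserving when run with a uniform prior. Let $R_T^{\rm op}(n,k)$ be the minimax regret to the $k$th best expert within this class.

\begin{theorem}\label{op}
For all $1\le k<n$ we have $R^{\rm op}_T(n,k)/\sqrt T\to\bar c(n,k)$. If $k\ge n/2+1$, then
\[
\lim_{T\to\infty}\frac{R_T^{\rm op}(n,k)}{R_T(n,k)}>1,\qquad
\lim_{T\to\infty}\frac{R_T^{\rm op}(n,k)}{R_T(n,k)}\ge\sqrt{\frac\pi8}\;\E\max_{i\le\lfloor n/j\rfloor}Z_i,
\]
where the $Z_i$ are independent standard normal variables. The last bound is asymptotic to $\frac12\sqrt{\pi\log(n/j)}$ as $k/n\to1$.
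\end{theorem}

\begin{proof}
Let $\bar W_t$ be the value for the payoff $\bar\varphi_k$. It is symmetric, and it is convex by \eqref{bal}.

For the upper bound, choose the minimizer $\alpha$ of least Euclidean norm in \eqref{dpp} for $\bar W_{t+1}(x)$. Suppose $x_i>x_l$ but $\alpha_i<\alpha_l$, and let $\tilde\alpha$ replace these two weights by their average. If $(v_i,v_l)\ne(0,1)$, then $\tilde\alpha\cdot v\ge\alpha\cdot v$. Otherwise let $v'$ be $v$ with these two entries exchanged. The pair $(x_i,x_l+1)$ is a convex combination of $(x_i+1,x_l)$ and $(x_l,x_i+1)$. Hence $\bar W_t(x+v)\le\bar W_t(x+v')$, while $\tilde\alpha\cdot v\ge\alpha\cdot v'$. So $\tilde\alpha$ is a minimizer of smaller norm, a contradiction. The game for $\bar\varphi_k$ thus has an optimal player who is order-preserving, and $R_T^{\rm op}(n,k)\le\bar W_T(0)$.

For the lower bound, fix an order-preserving player and let $m=\lceil T^{3/4}\rceil$. For $T-m$ rounds the market uses a balanced strategy attaining $\bar W_{T-m}(0)$. It then fixes a set $K$ of $k$ leading experts. Let $\rho$ be the difference between the largest and smallest regrets in $K$ at that time. It is an integer, and $\E\rho^2\le2\E|Y_{T-m}|^2\le nT/2$. In each of the last $m$ rounds, the market advances exactly the set
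\[
D=\{i\in K:\ x_i<\max_{l\in K}x_l\}.
\]
Because the player is order-preserving, $\sum_{i\in D}\alpha_i\le|D|/k$. So the average regret over $K$ does not decrease in expectation. Meanwhile the spread within $K$ shrinks to $(\rho-m)^+\le\rho^2/(4m)$. At the end, therefore,
\[
\E x_{(k)}\ge\E\min_{i\in K}x_i\ge\bar W_{T-m}(0)-\frac{nT}{8m}.
\]
This proves the first assertion.

Now observe that $k\bar\varphi_k(x)=\sum_ix_i+j\bar\varphi_j(-x)$. Complementing all gains turns a balanced strategy into another one, and replaces $Y_T$ by $-Y_T$. So \eqref{bal} gives
\begin{equation}\label{mirror}
\bar c(n,k)=\frac jk\,\bar c(n,j)\ge\frac jk\,c(n,j).
\end{equation}
If $k\ge n/2+1$ then $n\ge2j+2$, and Theorem \ref{sharp} gives $c(n,j)>\frac kn\sqrt{2/\pi}$. With \eqref{const} this proves $\bar c(n,k)>c(n,k)$.

Finally, the market may split the experts into $\lfloor n/j\rfloor$ groups of size at least $j$, and advance the groups by independent fair coins. Hence $c(n,j)\ge\frac12\E\max_{i\le\lfloor n/j\rfloor}Z_i$. Insert this in \eqref{mirror}, divide by $c(n,k)=\frac jn\sqrt{2/\pi}$, and use $n/k\ge1$.
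\end{proof}

\section{Exact Solutions}\label{ES}

So far our exact values have concerned games that start from a tie. For the second-worst expert we can solve the PDEs everywhere. We then return to the family $n=2k+1$.

\subsection{The Second-Worst Expert, for Every $n$}

\begin{theorem}\label{explicit}
Let $n\ge2$ and $\varphi(x)=x_{(n-1)}$. The solutions of \eqref{par} and \eqref{ell} are symmetric, and in the sector $x_1\ge\dots\ge x_n$ they are given by
\begin{equation}\label{formula}
x_{n-1}+\frac12\gamma(L_1)-\sum_{m=2}^{n-1}\frac{\gamma(L_m)}{m(m+1)},\qquad L_m=L_m(x)=\sum_{i>n-m}(x_{n-m}-x_i),
\end{equation}
with the respective choices of $\gamma$ in \eqref{gamma}.
\end{theorem}

\begin{proof}
We have $0\le L_1\le\dots\le L_{n-1}$; put $L_n=\infty$. The root of \eqref{water} is
\begin{equation}\label{avg}
y=x_{n-1}\quad(M\le L_1),\qquad y=\frac{x_{n-m}+\dots+x_n+M}{m+1}\quad(L_m\le M\le L_{m+1}).
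\end{equation}
Its successive slopes in $M$ are $0,\frac12,\frac13,\dots,\frac1n$. So \eqref{formula} is the function $\underline w$, respectively $\underline u$; call it $F$. By Lemma \ref{subsol} and comparison, it remains to show that $F$ is a supersolution.

Inside the sector, for $v\in\{0,1\}^n$, we need
\begin{equation}\label{hess}
D_v^2F=\frac12\gamma''(L_1)L_1(v)^2-\sum_{m=2}^{n-1}\frac{\gamma''(L_m)}{m(m+1)}L_m(v)^2
\;\le\;\frac12\gamma''(L_1)-\sum_{m=2}^{n-1}\frac{\gamma''(L_m)}{m(m+1)},
\end{equation}
since the right side equals $2F_\tau$, respectively $2(F-\varphi)$. Suppose first that $v_{n-1}=v_n$. Then the left side is nonpositive. The right side is positive, because $\gamma''$ decreases and $\sum_{m=2}^{n-1}\frac1{m(m+1)}<\frac12$. Suppose next that $v_{n-1}\ne v_n$. Then $L_1(v)^2=1$. For $m\ge2$ the sum $\sum_{i>n-m}v_i$ lies strictly between $0$ and $m$, so $L_m(v)$ is a nonzero integer. Thus \eqref{hess} holds in both cases.

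Now consider the walls. Differentiating \eqref{avg} in $x$ and taking expectations shows that, in the sector,
\[
\partial_1F\le\dots\le\partial_{n-1}F,\qquad \partial_{n-1}F-\partial_nF=\mathbf P(M<L_1).
\]
The last quantity vanishes when $x_{n-1}=x_n$. By symmetry, the jump of the normal derivative of $F$ across the wall $x_i=x_{i+1}$ is $\sqrt2(\partial_iF-\partial_{i+1}F)$, and this is nonpositive for every $i$. The function $F$ is continuous, and smooth up to the boundary in each sector. Hence the singular part of the distribution $D_v^2F$ is nonpositive, and Lemma \ref{dist} applies.
\end{proof}

For instance, the geometric stopping value for the median of three experts is
\[
u(x)=x_2+\frac1{2\sqrt2}e^{\sqrt2(x_3-x_2)}-\frac1{6\sqrt2}e^{\sqrt2(x_2+x_3-2x_1)},\qquad x_1\ge x_2\ge x_3.
\]
It is not differentiable on $x_1=x_2>x_3$, so here the viscosity interpretation is essential. Equality holds in \eqref{hess} for $v=(1,\dots,1,0)$. Thus a single rank direction is optimal throughout the sector for every $n$, in contrast with the result of \cite{CD3} for the best expert.

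\subsection{The Borderline Case $n=2k+1$}

For $(n,k)=(3,1)$, both formulas in \eqref{const} are known to hold \cite{GPS,ABG,DK}. The next case goes the same way for geometric stopping.

\begin{theorem}\label{five}
For $(n,k)=(5,2)$, the solution of \eqref{ell} satisfies $u(0)=\frac3{5\sqrt2}$.
\end{theorem}

\begin{proof}
Lemma \ref{subsol} gives the lower bound. For the upper bound, let $P$ be the set of probability vectors in $[0,\frac12]^5$, and define
\[
H(M,x)=\frac{M^2}2+\max_{\alpha\in P}\big(M\alpha\cdot x-M^2|\alpha|^2\big),\qquad A(x)=2\int_0^\infty e^{-\sqrt2M}H(M,x)\,dM.
\]
Then $H(M,0)=\frac3{10}M^2$, so $A(0)=\frac3{5\sqrt2}$. We show that $A$ is a supersolution.

The maximizer is the projection of $x/(2M)$ onto $P$. It has the form $\alpha_i=\min\{\frac12,(x_i-a)^+/(2M)\}$ for some $a$. So $H$ is $C^1$ for $M>0$, and $\nabla_xH=M\alpha$ is Lipschitz in $x$, uniformly in $M$. Hence $A$ is Lipschitz and $C^{1,1}$. By Lemma \ref{dist} and symmetry, it is enough to verify the inequality almost everywhere in $x_1>\dots>x_5$.

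Let $I=\{i:0<\alpha_i<\frac12\}$. If $I$ is empty, as happens for small $M$, then $H=M\bar\varphi_2(x)$. Otherwise $2-r$ weights equal $\frac12$ and $3-s$ weights vanish, where $1\le r\le2$, $1\le s\le3$ and $|I|=r+s$. Writing $\bar x_I$ for the mean over $I$, we find
\[
\alpha_i=\frac r{2(r+s)}+\frac{x_i-\bar x_I}{2M}\quad(i\in I),\qquad
H=\frac{rs\,M^2}{4(r+s)}+M\ell(x)+\frac14\sum_{i\in I}(x_i-\bar x_I)^2,
\]
with $\ell$ linear. If $v$ has $m$ ones in $I$, then almost everywhere
\[
H_{MM}-D_v^2H=\frac{rs-m(r+s-m)}{2(r+s)}.
\]
This is nonnegative when $|r-s|\le1$. The only other case is $(r,s)=(1,3)$, where it is at least $-\frac18$. In that case $I=\{2,3,4,5\}$ and $x_2-\bar x_I<\frac34M\le x_1-\bar x_I$. So $M$ is confined to an interval of length $\frac43(x_1-x_2)$. Integrating by parts twice in $M$, we conclude that
\[
A-\tfrac12D_v^2A=\frac{x_1+x_2}2+\int_0^\infty e^{-\sqrt2M}(H_{MM}-D_v^2H)\,dM\ge\frac{x_1+x_2}2-\frac{x_1-x_2}6\ge x_2.\qedhere
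\]
\end{proof}

For geometric stopping with $n\le6$, therefore, $u(0)=j/(n\sqrt2)$ holds if and only if $n\le2k+1$. We do not know whether \eqref{const} holds for $n=2k+1$ when $k\ge3$, or, in the finite horizon problem, when $k=2$.

\end{document}
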